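# A deterministic associative memory storing finite limit cycles never reaches the retrieval state of the Maxwell construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synchronous zero-temperature dynamics of $N$ spins whose Hebbian couplings store $\alpha N$ random patterns in cycles of length $l$. The limit $N\to\infty$ is taken before the long-time limit. The stationary state of this model has been computed by assuming microscopic periodicity and applying the Maxwell construction. The resulting equations agree with the self-consistent signal-to-noise analysis (SCSNA) and have been regarded as exact.

We prove that they are not. For every $l\ge1$, every $\alpha>0$ and every initial overlap, the three order parameters do not converge to any retrieval solution of these equations.

We also examine the periodicity assumption. For $l\le2$, the fraction of spins that differ between times $t$ and $t+2$ tends to zero. For $l\ge3$ and any load, if the distribution of the absolute local field converges, then a positive fraction of the spins never becomes periodic. For $l\ge3$, $\alpha\le1/6$ and a start at a stored pattern, no convergence assumption is needed: the cycle is retrieved at all times, yet any two states of the trajectory differ in a fixed positive fraction of the spins.

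## I. Introduction

The dynamics of a correlation-type associative memory [1] can be reduced by the path-integral method to that of a single spin. This spin is driven by Gaussian noise and by a retarded self-interaction [2]. For one infinitely long sequence the self-interaction vanishes, and the equations can be solved [3,4]. In other cases it is the main obstacle to finding the stationary state.

The SCSNA of Shiino and Fukai [5] removes the self-interaction by the Maxwell construction. For the Hopfield model this reproduces the replica-symmetric equations [6]. Signal-to-noise theories of the transient are known to fail after a few steps [7], so it is natural to ask whether they become correct again at long times.

Mimura, Kawamura and Okada [8] addressed this question in a model storing extensively many cycles of length $l$. They assumed that the state becomes time-translation invariant, that every spin becomes periodic, and that the Maxwell construction applies. They recovered the SCSNA equations, with a capacity rising from $0.138$ at $l=1$ to $0.269$ as $l\to\infty$, and concluded that the stationary SCSNA is exact. Aguilera and De Martino [9] have recently extended the mean-field equations to general stored attractors. Rigorous derivations of such equations [10–12] concern a fixed number of steps and do not identify the stationary state.

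There are reasons for doubt. For $l=1$, the replica-symmetric solution is thermodynamically unstable at zero temperature [6]. Asymmetric couplings are expected to oppose freezing [13], although simulations of the mean-field process suggest that weakly asymmetric spin glasses do freeze [14]. None of this decides the question for a given $l$ and $\alpha$.

In this paper we show that the answer is negative for every cycle length and every load at which a retrieval solution exists (Theorem 1). We then show that, for $l\ge3$, the first two assumptions of [8] already contradict each other at every load (Theorem 2). Neither proof uses a small parameter or assumes that the response function forgets the distant past. Finally, we give an explicit range in which retrieval without periodicity holds with no stationarity assumption (Theorem 3).

The main tool compares two copies of the effective spin with correlated noise. Suppose the copies differ with probability of order $\lambda^2$. Their Gaussian fields then differ by order $\lambda$, and a periodic state cannot amplify this difference. We prove that a stationary periodic state therefore needs a self-interaction that fluctuates between the copies by at least order $\lambda^2$. The Maxwell construction discards this fluctuation. For $l\ge3$ the self-interaction contains at least two response functions, and the fluctuation becomes too small once the spins are periodic.

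Several ingredients are borrowed:

- The square-root amplification of small differences in threshold networks is classical [15].
- Correlated disorder and Hermite expansions are standard in the study of disorder chaos [16].
- Huang and Sellke [17] used correlated disorder to show that stable algorithms do not find gapped states of the Sherrington–Kirkpatrick model. This is the closest rigorous work we know.
- The linear pseudogap that appears in our argument is the one predicted by marginal stability [18].

## II. Definitions

Fix $l\ge1$ and $\alpha>0$. The patterns $\xi^{\nu,\mu}\in\{\pm1\}^N$ are independent and uniform, with $1\le\nu\le\lfloor\alpha N/l\rfloor$ and $\mu$ taken modulo $l$. The couplings and the dynamics are

$$
J_{ij}=\frac1N\sum_{\nu,\mu}\xi_i^{\nu,\mu+1}\xi_j^{\nu,\mu}\quad(i\ne j),\qquad J_{ii}=0,
$$

$$
\sigma_i(t+1)=\operatorname{sgn}h_i(t),\qquad h_i(t)=\sum_jJ_{ij}\sigma_j(t).
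$$

The diagonal is negligible for $l\ge2$. For $l=1$ this is the usual Hopfield model, and Section IV C explains why Theorem 1 also holds when the diagonal is kept.

Initially $\sigma_i(0)=\pm\xi_i^{1,0}$ with probabilities $(1\pm m_0)/2$, independently over $i$, where $m_0\in[0,1]$. We measure spins relative to the retrieved cycle by $s_i(t)=\xi_i^{1,t}\sigma_i(t)$.

The stationary equations of [8] are

$$
m=\operatorname{erf}\frac{m}{\sqrt{2\alpha\rho}},\qquad
U=\sqrt{\frac2{\pi\alpha\rho}}\;e^{-m^2/2\alpha\rho},\qquad
\rho=\frac{1-U^{2l}}{(1-U^2)(1-U^l)^2}. \tag{1}
$$

Here $m$ is the overlap, $U$ the one-step response, and $\alpha\rho$ the variance of the crosstalk noise. A *retrieval solution* is a solution with $m>0$.

We write $t\equiv r$ for congruence modulo $l$, and $\|\cdot\|$ for the $L^2$ norm of a random variable. The standard normal density and distribution function are $\varphi$ and $\Phi$. For a row vector $b$ and a positive semidefinite matrix $X$, put $\|b\|_X^2=bXb^{\mathsf T}$. The unit row vector at time $t$ is $\mathbf 1_t$.

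## III. Path-integral analysis

### A. The effective spin

For a strictly lower triangular matrix $G$ indexed by times, and for $a$ modulo $l$, put

$$
P_a=\sum_{j\ge0,\ j\equiv a}G^j,\qquad \mathcal R(X)=\alpha\sum_{a=0}^{l-1}P_aXP_a^{\mathsf T}.
$$

The effective spin starts from $s_0=\pm1$ with mean $m_0$ and obeys

$$
s_{t+1}=\operatorname{sgn}h_t,\qquad h_t=Z_t+Y_t,\qquad Z_t=m_t+v_t,\qquad Y_t=\sum_{r<t}\Gamma_{tr}s_r. \tag{2}
$$

The noise $v$ is centered Gaussian with covariance $R$ and is independent of $s_0$. The parameters are determined recursively by

$$
m_t=\mathbb Es_t,\qquad C_{tr}=1_{\{t\equiv r\}}\mathbb Es_ts_r,\qquad R=\mathcal R(C),\qquad \Gamma=\alpha GP_{l-2}, \tag{3}
$$

and by the requirement that $(Gv)_t$ be the orthogonal projection of $s_t$ on the linear span of $v$. By Gaussian integration by parts, $G_{tr}$ is the response of $\mathbb Es_t$ to a field at time $r$. These are the transient equations of [8], written in the variables $s$.

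**Proposition 1.** *The recursion is well defined, and $R$ is nonsingular on every finite time interval. Moreover, $G_{tr}=0$ unless $t\equiv r+1$.*

*For fixed $T$, the empirical law of $(s_i(t),\xi_i^{1,t+1}h_i(t))_{t\le T}$ converges in probability, together with its second moments, to the law of $(s_t,h_t)_{t\le T}$. The sum of the squared overlaps with all other cycles converges to $R_{tt}$.*

The proof is in Appendix A. The time-dependent versions of the order parameters in (1) are

$$
m_t,\qquad U_t=G_{t+1,t},\qquad \rho_t=R_{tt}/\alpha .
$$

Each row of $G^j$, $P_a$ or $\Gamma$ is supported on one residue class of times. For a row vector $b$ with such a support, $\|b\|_C=\|b\cdot s\|$.

**Lemma 1.** *All $m_t$ and all entries of $G,\Gamma,C,R$ are nonnegative, and $R_{tr}\ge\alpha C_{tr}$. Also $\mathbb P(|h_t|\le x)\le x/\sqrt\alpha$.*

*Proof.* Assume the sign claims up to time $t$. Then $s_{t+1}$ is nondecreasing in $s_0$, in $v$ and in the $m_r$, so $G_{t+1,r}\ge0$. If all $m_r$ were zero and $s_0$ were symmetric, $s_{t+1}$ would have mean zero. Monotonicity therefore gives $m_{t+1}\ge0$.

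Nondecreasing functions of a Gaussian vector with nonnegative covariances are positively correlated [19]. This remains true when the independent variable $s_0$ is included. Hence $\mathbb Es_{t+1}s_r\ge m_{t+1}m_r\ge0$, and (3) gives the claims on $R$ and $\Gamma$.

Finally, write $v_r=(R_{rt}/R_{tt})v_t+v_r^\perp$, with $v^\perp$ independent of $v_t$. For fixed $s_0$ and $v^\perp$, the difference $h_t-v_t$ is nondecreasing in $v_t$. Thus $|h_t|\le x$ confines $v_t$ to an interval of length at most $2x$, and $R_{tt}\ge\alpha$. ∎

We have $P_a=GP_{a-1}+1_{\{a\equiv0\}}I$ and $\|b\|_{\mathcal R(X)}^2=\alpha\sum_a\|bP_a\|_X^2$. These identities and the triangle inequality give

$$
\Big|\,\|b\|_{\mathcal R(X)}-\sqrt\alpha\,\|b\|_X\Big|\le\|bG\|_{\mathcal R(X)},\qquad
\sqrt\alpha\,\|bGP_a\|_X\le\|bG\|_{\mathcal R(X)}. \tag{4}
$$

Take $X=C$ and note that $\|\mathbf 1_tG\|_R\le\|s_t\|=1$. Together with Lemma 1 this yields

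$$
\alpha\le R_{tt}\le(1+\sqrt\alpha)^2,\qquad \|Y_t\|\le\sqrt\alpha . \tag{5}
$$

### B. Two copies with correlated noise

The next construction imitates a partial resampling of the noncondensed patterns. It takes place entirely within the effective process.

**Lemma 2.** *Fix a finite time interval. For each $q\in[0,1]$ there is a decomposition $v=\bar v+w$ into independent centered Gaussian vectors, independent of $s_0$, with the following property. Put*

$$
\mathcal A=\sigma(s_0,\bar v),\qquad D_{tr}=1_{\{t\equiv r\}}\mathbb E\operatorname{Cov}(s_t,s_r\mid\mathcal A).
$$

*Then $w$ has covariance*

$$
B=(1-q)R+q\mathcal R(D)\succeq\mathcal R(D). \tag{6}
$$

*The function $e_t(q)=D_{tt}$ does not depend on the time interval. It is continuous and concave on $[0,1]$, and $e_t(1)=0$.*

*Proof.* Put $C^q=C-D$, so that $\bar v$ must have covariance $R^q=q\mathcal R(C^q)$. Suppose that $0\preceq C^q\preceq C$ is known up to time $t$. Then $0\preceq R^q\preceq R$, so the decomposition exists up to time $t$.

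This defines $C^q$ up to time $t+1$ as the block-diagonal part of the Gram matrix of the variables $\mathbb E[s_r\mid\mathcal A]$. Again $0\preceq C^q\preceq C$. The construction continues by induction, and (6) follows.

We next show inductively that $C^q=\sum_{n\ge0}q^nC^{(n)}$, with positive semidefinite coefficients summing to $C$. If this holds up to time $t$, then $R^q=\sum_{n\ge1}q^nR^{(n)}$, with positive semidefinite coefficients summing to $R$.

Represent $v$ as a sum of independent Gaussian vectors with covariances $R^{(n)}$. Form a second copy $v'$ by giving the $n$th summand correlation $q^n$ with the original. Let $s'$ be the solution of (2) driven by $v'$, with the same $s_0$. The cross-covariance of $v$ and $v'$ is $R^q$, so $C^q_{rr'}=1_{\{r\equiv r'\}}\mathbb Es_rs'_{r'}$.

Expand the spins in Hermite polynomials of the underlying Gaussian variables. A term of degree $k_n$ in the $n$th group acquires the factor $q^{\sum_nnk_n}$. Collecting equal powers proves the claim up to time $t+1$. The properties of $e_t(q)=1-C^q_{tt}$ follow. ∎

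Since $\mathbb E[w\mid v]=BR^{-1}v$, the projection of $s_t$ on the span of $w$ is $(Gw)_t$. Define

$$
f(b)=\|bG\|_B,\qquad f_t=f(\mathbf 1_t),\qquad \omega_t^2=B_{tt}.
$$

If $f(b)\ne0$, then $f(b)=\mathbb E[(b\cdot s)g]$ for a standard normal variable $g$ in the span of $w$. This $g$ is independent of $\mathcal A$. The local field splits as

$$
h_t=\pi_t+w_t+y_t,\qquad \pi_t=\mathbb E[h_t\mid\mathcal A],\qquad y_t=Y_t-\mathbb E[Y_t\mid\mathcal A]. \tag{7}
$$

Applying (4) with $X=D$, and using (5) and (6), we obtain

$$
\|y_t\|\le\sqrt\alpha f_t,\qquad
\sqrt{\alpha e_t}-f_t\le\omega_t\le\sqrt{\alpha e_t}+f_t+(1+\sqrt\alpha)\sqrt{1-q}. \tag{8}
$$

Let $\hat s$ be the likelier value of $s_t$ given $\mathcal A$. Then $\mathbb P(s_t\ne\hat s)\le e_t/2$ and $f_t=\mathbb E[(s_t-\hat s)g]$. Hölder's inequality gives

$$
f_t\le2e_t^{3/4}. \tag{9}
$$

## IV. The stationary state

### A. Results

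**Theorem 1.** *Let $l\ge1$ and $\alpha>0$, and let $(m,U,\rho)$ be a retrieval solution of (1). There are $c>0$ and $n<\infty$ such that, for every $m_0\in[0,1]$ and every $T\ge0$,*

$$
\max_{T\le t\le T+n}\big(|m_t-m|+|U_t-U|+|\rho_t-\rho|\big)\ge c .
$$

*In particular, the order parameters do not converge to a retrieval solution.*

**Theorem 2.** *Let $l\ge3$, $\alpha>0$ and $m_0\in[0,1]$. Suppose that the law of $|h_t|$ converges as $t\to\infty$. Then, with positive probability, the sequence $(s_t)$ is not eventually periodic with any period.*

In terms of the network, there is $c>0$ such that, for every multiple $L$ of $l$ and every $S$,

$$
\lim_{T\to\infty}\lim_{N\to\infty}\frac1N\#\{i:\ \sigma_i(t+L)\ne\sigma_i(t)\text{ for some }t\in[S,T]\}\ge c .
$$

The hypothesis of Theorem 2 is a weak form of the time-translation invariance assumed in [8].

**Theorem 3.**

*(a) If $l\le2$, then $\sum_t\mathbb P(s_{t+2}\ne s_t)^2<\infty$ for every $\alpha>0$ and every $m_0$.*

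*(b) If $l\ge3$, $0<\alpha\le1/6$ and $m_0=1$, then for all $0\le r<t$,*

$$
m_t\ge0.97,\qquad \mathbb P(s_t\ne s_r)\ge\frac{e^{-1/\alpha}}{18\pi}.
$$

Theorem 3 is proved in Appendix C.

### B. The self-interaction required by a periodic state

Let $I=\{T,\dots,T+L-1\}$, and let $t^+$ be the cyclic successor of $t$ in $I$. Let $H$ stand for either $h$ or $Z$. When $H=Z$, we use (7) with $\pi_t=m_t+\bar v_t$ and $y_t=0$.

**Proposition 2.** *There is a constant $K_*$, depending only on $\alpha$, with the following property. Suppose that $\delta>0$ and that, for all $t,t'\in I$ and $x\ge0$,*

$$
\mathbb P(s_{t^+}\ne\operatorname{sgn}H_t)\le\delta,\qquad
\mathbb P(|H_t|\le x)\le\mathbb P(|H_{t'}|\le x+\delta)+\delta . \tag{10}
$$

*Then the following hold for every $\lambda\in[K_*\delta^{1/4},1/K_*]$.*

*(a) $\lambda^2/K_*\le\mathbb P(|H_t|\le\lambda)\le K_*\lambda^2$ for all $t\in I$.*

*(b) There are $q\ge1-K_*\lambda^2$ and $t\in I$ such that $f_t\le K_*\lambda^2$ and $\|y_t\|\ge\lambda^2/K_*$.*

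The proof is in Appendix B. Part (b) shows that (10) cannot hold for $H=Z$ when $\delta$ is small.

The Maxwell construction predicts a gap around zero in the distribution of local fields. Part (a) says what a stationary periodic state has instead. Suppose that $|h_t|$ converges in law and that $\mathbb P(s_{t+L}\ne s_t)\to0$ for some $L$. Then the limiting mass of $[0,x]$ is of order exactly $x^2$ as $x\to0$.

### C. Proof of Theorem 1

Suppose the theorem is false. For each $k$ there are then an initial overlap and a time $t_k\ge k$ such that the order parameters are within $1/k$ of $(m,U,\rho)$ throughout $[t_k-k,t_k+k]$. All limits below are taken as $k\to\infty$, at times $t=t_k+j$ with $j$ fixed.

Put $V=\alpha\rho$ and $z=m/\sqrt{2V}$. The first two equations of (1) give

$$
0<U=\frac{2ze^{-z^2}}{\sqrt\pi\operatorname{erf}z}<1 .
$$

*Step 1: the spin follows the Gaussian part of its field.* By Lemma 1,

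$$
\mathbb E[s_{t+1}Z_t]=m_tm_{t+1}+(GR)_{t+1,t}\ge m_tm_{t+1}+U_tR_{tt}\longrightarrow m^2+UV .
$$

By (1), the limit equals $\mathbb E|m+\sqrt Vg|$ for standard normal $g$. This is also the limit of $\mathbb E|Z_t|$. Hence $\mathbb E[|Z_t|-s_{t+1}Z_t]\to0$. Since $Z_t$ has a uniformly bounded density,

$$
\mathbb P(s_{t+1}\ne\operatorname{sgn}Z_t)\to0. \tag{11}
$$

*Step 2: the self-interaction.* The projection of $\operatorname{sgn}Z_t$ on the span of $v$ is $(U+o(1))v_t$. Thus (11) implies $\|\mathbf 1_{t+1}G-U\mathbf 1_t\|_R\to0$.

Put $X_{a,t}=(P_as)_t$. These variables are bounded in $L^2$ by (5). Since $R=\mathcal R(C)$, we get

$$
\|X_{a+1,t+1}-1_{\{a+1\equiv0\}}s_{t+1}-UX_{a,t}\|\to0 .
$$

Iterate this relation and use $Y_t=\alpha(X_{l-1,t}-1_{\{l=1\}}s_t)$ together with (11). For every fixed $n_0\ge2$,

$$
\limsup\Big\|Y_t-\alpha\sum_{\substack{2\le n\le n_0\\ n\equiv0}}U^{n-1}\operatorname{sgn}Z_{t-n}\Big\|\le\text{const}\cdot U^{n_0}. \tag{12}
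$$

*Step 3: the noise is not periodic.* Pass to a subsequence along which $(Z_{t_k-n})_{n\ge0}$ converges in finite-dimensional distributions. The limit $(\zeta_n)$ is Gaussian, and each term has mean $m$ and variance $V$. Let $c_n\in[0,1]$ be the correlation of $\zeta_0$ and $\zeta_n$.

Suppose that $c_n=1$ for some $n\ge1$. By (11), $\mathbb P(s_{t_k+1-n}\ne\operatorname{sgn}Z_{t_k})\to0$. Then (10) holds for $H=Z$ on $I=\{t_k+1-n,\dots,t_k\}$ with $\delta\to0$, contrary to Proposition 2(b). Hence $c_n<1$ for every $n\ge1$.

*Step 4: the contradiction.* By (12), $(Z_{t_k},Y_{t_k})$ converges in law to $(\zeta_0,Y)$, where

$$
Y=\alpha\sum_{n\ge2,\ n\equiv0}U^{n-1}\operatorname{sgn}\zeta_n .
$$

Since $s_{t+1}=\operatorname{sgn}(Z_t+Y_t)$, equation (11) gives $\mathbb P(\zeta_0<0<\zeta_0+Y)=0$. On the other hand,

$$
\mathbb E[Y\mid\zeta_0=x]=\alpha\sum_{n\ge2,\ n\equiv0}U^{n-1}\operatorname{erf}\frac{m(1-c_n)+c_nx}{\sqrt{2V(1-c_n^2)}}
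$$

is continuous in $x$ and positive at $x=0$. For all negative $x$ near zero we therefore have $\mathbb E[x+Y\mid\zeta_0=x]>0$. So $\mathbb P(\zeta_0<0<\zeta_0+Y)>0$, a contradiction. ∎

*Remarks.* Only the first two equations of (1) were used, so no modification of the third can repair the theory.

If the diagonal of $J$ is kept for $l=1$, then $\Gamma$ gains the term $\alpha I$. Lemmas 1 and 2 and the case $H=Z$ of Proposition 2 are unaffected. The proof above then applies with $n=1$ included in the sums.

### D. Proof of Theorem 2

Suppose that $(s_t)$ is almost surely eventually periodic. Let $\eta>0$ be small, to be fixed in terms of $\alpha$. Choose $S$ and $L_0$ such that

$$
\mathbb P(s_{r+L_0}=s_r\text{ for all }r\ge S)\ge1-\eta .
$$

By Lemma 2 we can choose $\lambda\le1/K_*$ so small that

$$
\sum_{r<S+L_0}e_r(q)\le2\eta\qquad\text{whenever }q\ge1-K_*\lambda^2 .
$$

Next take $L$ to be a large factorial and $T$ large. Eventual periodicity makes $\mathbb P(s_{T+L}\ne s_T)$ as small as we wish. The laws of $|h_t|$ for $t\ge T$ are also as close as we wish in the Lévy metric. Thus (10) holds for $H=h$ with $K_*\delta^{1/4}\le\lambda$. Take $q$ and $t$ from Proposition 2(b).

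Let $s'$ be the copy of $s$ obtained by keeping $(s_0,\bar v)$ and resampling $w$ independently. Then $\mathbb P(s_r\ne s'_r)=e_r(q)/2$. If both copies are $L_0$-periodic from time $S$ and agree before time $S+L_0$, they agree throughout. Therefore

$$
\mathbb P(s_r\ne s'_r\text{ for some }r\le t)\le3\eta. \tag{13}
$$

Put $b=\mathbf 1_tG$. The normal variable $g$ representing $f(b)$ is independent of $s'$. Also $\|b\cdot(s-s')\|^2=2\|b\|_D^2$. Hölder's inequality and (13) give

$$
f(b)=\mathbb E[\,b\cdot(s-s')\,g\,]\le\sqrt2\,(9\eta)^{1/4}\|b\|_D .
$$

By (4) and (6), $\sqrt\alpha\|b\|_D\le f_t+f(b)$. For small $\eta$, these two inequalities imply

$$
f(b)\le5\alpha^{-1/2}\eta^{1/4}f_t .
$$

We now use $l\ge3$. In this case $P_{l-2}=GP_{l-3}$, so $\mathbf 1_t\Gamma=\alpha\,bGP_{l-3}$. The second inequality in (4) yields

$$
\|y_t\|=\|\mathbf 1_t\Gamma\|_D\le\sqrt\alpha\,f(b)\le5\eta^{1/4}K_*\lambda^2 .
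$$

This contradicts $\|y_t\|\ge\lambda^2/K_*$ once $5\eta^{1/4}K_*^2<1$. ∎

## V. Conclusions

The retrieval state given by the Maxwell construction is not the long-time limit of the deterministic dynamics, for any cycle length or load. Its equations force the spin to follow the Gaussian part of its field. If that field is periodic, small differences are amplified, which a periodic state does not allow. If it is not periodic, the self-interaction changes the sign of a positive fraction of the fields.

The periodicity assumption also depends on the cycle length. For $l\le2$ the flip rate over two steps vanishes. For $l\ge3$, a convergent field distribution rules out eventual periodicity of almost all spins.

The results have the following limits.

- They take $N\to\infty$ first and say nothing about times growing with $N$.
- Theorem 1 concerns the triple $(m,U,\rho)$. It does not determine the true capacity, and the equations (1) may remain a good numerical approximation.
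- Theorem 2 leaves open a periodic state whose field distribution depends on the phase of the cycle. It also leaves open a flip rate that tends to zero while some spins flip infinitely often. Theorem 3(b) excludes both possibilities in its range.

## Appendix A: Derivation of the order parameter equations

We use the master theorem for tensor programs [10], in the non-Gaussian form of Golikov and Yang [11]. We need the following case.

Take finitely many independent $n\times n$ matrices with independent uniform entries $\pm n^{-1/2}$, and independent standard Gaussian initial vectors. Form finitely many new vectors in two ways: by coordinatewise smooth maps whose derivatives of all orders are polynomially bounded, and by multiplication with the matrices or their transposes. Then coordinate averages of such smooth functions of the vectors converge almost surely to expectations over scalar random variables.

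Coordinatewise maps act directly on these variables. The variable representing $Wx$ is

$$
\widehat{Wx}+\sum_y y\;\mathbb E\frac{\partial x}{\partial\widehat{W^{\mathsf T}y}},
$$

where the sum runs over the earlier products $W^{\mathsf T}y$. The hatted variables are centered Gaussian, with $\mathbb E\,\widehat{Wx}\,\widehat{Wx'}=\mathbb Exx'$. The families belonging to different matrices are independent of each other and of the initial variables. A matrix and its transpose count as different.

**The limiting equations.** Let $W_a$ be the matrix with rows $\xi^{\nu,a}/\sqrt N$, $\nu\ge2$. Its aspect ratio tends to $\alpha/l$. Put $x_{a,t}=W_a\sigma(t)$, so that the crosstalk is $\sum_aW_{a+1}^{\mathsf T}x_{a,t}$. We first apply the rules above and then justify their use for rectangular matrices and the sign function.

On the pattern side they give $x_a=z_a+Gx_{a-1}$. The $z_a$ are independent Gaussian processes with covariance $C=(\mathbb E\sigma_t\sigma_r)$. Hence $x_a=\sum_{a'}P_{a'}z_{a-a'}$.

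On the spin side, $W_{a+1}^{\mathsf T}x_a$ has a Gaussian part of covariance $(\alpha/l)\sum_{a'}P_{a'}CP_{a'}^{\mathsf T}$ and a correction $(\alpha/l)P_{l-1}\sigma$. Summing over $a$ gives noise of covariance $\mathcal R(C)$ and self-interaction $\alpha P_{l-1}$.

The omitted diagonal of $J$ tends uniformly to $\alpha1_{\{l=1\}}$. Subtracting it leaves $\Gamma=\alpha GP_{l-2}$. Thus

$$
\sigma_{t+1}=\operatorname{sgn}\Big(\sum_a\xi^{a+1}\mathbb E[\xi^a\sigma_t]+v_t+(\Gamma\sigma)_t\Big), \tag{A1}
$$

where the $\xi^a$ are independent uniform signs. The squared noncondensed overlaps sum to $N^{-1}\sum_a|x_{a,t}|^2$, whose limit is $R_{tt}$.

**Nondegeneracy.** Suppose $C$ is nonsingular up to time $t$. Then so is $R\succeq\alpha P_0CP_0^{\mathsf T}$, and $v_t$ has positive conditional variance given the past. Consequently the field at time $t$ has no atom, and $\sigma_{t+1}$ is not a function of the past. So $C$ is nonsingular up to time $t+1$.

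**Change of variables.** Suppose that, up to time $t$,

- $\mathbb E\xi^a\sigma_r=m_r1_{\{a\equiv r\}}$;
- $C$ connects only congruent times;
- $G_{rr'}=0$ unless $r\equiv r'+1$.

Then $R$ connects only congruent times. Hence $(\xi^{r+1}v_r)_{r\le t}$ has the law of $v$ and is independent of the $\xi^a$ and of $s_0=\xi^0\sigma_0$. Multiplying (A1) by $\xi^{t+1}$ gives (2) for $s_r=\xi^r\sigma_r$. In particular, $s$ is independent of the $\xi^a$, which proves the three properties at time $t+1$.

**Approximation.** Rectangular matrices are cut from square ones by $0/1$ masks. Up to $o(N)$ coordinates, these masks and the $\pm1$ site variables can be generated by thresholding Gaussian initial vectors.

Replace each threshold function by a bounded smooth function that agrees with it outside a set of Gaussian measure $\epsilon$. Replace $\operatorname{sgn}$ by $\tanh(\cdot/\epsilon)$, and the condensed field by $\xi^{t+1}m_t$. The master theorem applies to this iteration.

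As $\epsilon\to0$, its limiting variables converge, together with their second moments, to those above. This follows by induction on $t$. The limiting field has no atom, so the spins converge. The noise covariance is nonsingular, so the expected derivatives converge by Gaussian integration by parts.

Finally, compare the smoothed iteration with the true one. Suppose their spins up to time $t$ are close in normalized Euclidean norm, as $N\to\infty$ and then $\epsilon\to0$. The condensed overlaps are then close to the values used above. The matrices have bounded operator norm with probability tending to one, so the fields at time $t$ are close. Since the limiting field has no atom at zero, the spins at time $t+1$ are close. This proves Proposition 1. ∎

## Appendix B: Proof of Proposition 2

Constants $c,K,A,\lambda_0$ depend only on $\alpha$, and $c,K$ may change between occurrences. We may assume $\delta^{1/4}\le\lambda_0$, where $\lambda_0$ is small.

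Put $\varepsilon_t=\operatorname{sgn}H_t$ and $\bar e_t=\mathbb E\operatorname{Var}(\varepsilon_t\mid\mathcal A)$. By (10),

$$
\|\varepsilon_t-s_{t^+}\|\le2\sqrt\delta,\qquad \big|\sqrt{\bar e_t}-\sqrt{e_{t^+}}\big|\le2\sqrt\delta. \tag{B1}
$$

Let $a,a'>0$. On $\{|\pi_t|\le a\}$, each of the events $\pi_t+w_t>a'$ and $\pi_t+w_t<-a'$ has conditional probability at least $\Phi(-(a+a')/\omega_t)$. When $|y_t|<a'$, these events force opposite values of $\varepsilon_t$. The variance of a sign is at least the probability of its less likely value. Hence

$$
\Phi\Big(-\frac{a+a'}{\omega_t}\Big)\,\mathbb P(|\pi_t|\le a)\le\bar e_t+\frac{\|y_t\|^2}{a'^2}. \tag{B2}
$$

**1. Choice of $q$.** At $q=0$ we have $\omega_t^2=R_{tt}\ge\alpha$ and $\|\pi_t\|\le1+\sqrt\alpha$. Apply (B2) with $a=2(1+\sqrt\alpha)$ and $a'=1$. By (8), (9) and (B1),

$$
c\le e_{t^+}(0)+e_t(0)^{3/2}+\delta .
$$

Thus $\max_Ie_t(0)\ge c$.

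Fix $\lambda\in[\delta^{1/4},\lambda_0]$. By continuity, choose $q$ with $\max_Ie_t(q)=\lambda^2$, and let $t_*$ attain the maximum. Concavity gives $e_t(q)\ge(1-q)e_t(0)$, so $1-q\le K\lambda^2$. From (8), (9) and (B1), with some $A\ge1$,

$$
\omega_t\le A\lambda,\qquad \bar e_t\le2\lambda^2\quad(t\in I),\qquad \omega_{t_*}\ge\lambda/A .
$$

Also $\bar e_t\ge\lambda^2/2$ when $t^+=t_*$.

Define

$$
\mu(x)=\max_{t\in I}\mathbb P(|H_t|\le x),\qquad
M=\max\Big\{1,\ \sup_{x\ge\delta^{1/4}}\frac{\mu(x)}{x^2}\Big\},
$$

$$
F=\max_{t\in I}\frac{f_t}{\lambda^2},\qquad \Lambda=M+F^2 .
$$

The number $M$ is finite and does not depend on $\lambda$. By (8), $\|y_t\|\le\sqrt\alpha F\lambda^2$.

The variable $w_t$ is independent of $\pi_t$, and $\mathbb P(|w_t|\le A\lambda)\ge1/2$. For $x\ge\lambda$ it follows that

$$
\mathbb P(|\pi_t|\le x)\le2\mu((A+2)x)+2\mathbb P(|y_t|>x)\le K\Lambda x^2. \tag{B3}
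$$

**2. A bound on $F$.** Fix $t\in I$. Let $\hat\varepsilon$ be the likelier value of $\varepsilon_t$ given $\mathcal A$, and put $E=\{\varepsilon_t\ne\hat\varepsilon\}$. Then

$$
\mathbb P(E)\le\lambda^2,\qquad \mathbb P(E\mid\mathcal A)\le\mathbb P(|w_t|+|y_t|\ge|\pi_t|\mid\mathcal A).
$$

Partition the probability space into

$$
S_0=\{|\pi_t|\le\Lambda\lambda\},\qquad S_j=\{2^{j-1}\Lambda\lambda<|\pi_t|\le2^j\Lambda\lambda\}\quad(j\ge1).
$$

By (B3), $\mathbb P(S_j)\le K\Lambda^34^j\lambda^2$. For $j\ge1$,

$$
\mathbb P(E\cap S_j)\le2\mathbb P(S_j)\,\Phi\Big(-\frac{2^{j-2}\Lambda}{A}\Big)+\frac{\alpha F^2\lambda^2}{4^{j-2}\Lambda^2}\le K4^{-j}\lambda^2 .
$$

The last bound also holds for $j=0$. For any standard normal $g$ independent of $\mathcal A$, Hölder's inequality gives

$$
\mathbb E[|g|1_{E\cap S_j}]\le K\,\mathbb P(E\cap S_j)^{11/12}\,\mathbb P(S_j)^{1/12}\le K\Lambda^{1/4}4^{-5j/6}\lambda^2 .
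$$

Sum over $j$, and use $\mathbb E[\hat\varepsilon g]=0$ and (B1). We obtain $f_{t^+}\le K\Lambda^{1/4}\lambda^2$. Thus $F^4\le K(M+F^2)$, and so

$$
F^2\le K\sqrt M,\qquad \Lambda\le KM. \tag{B4}
$$

Conditioning on $w_t$ in (B3) now gives, for $k\ge3$,

$$
\mathbb P\big(k\lambda<|\pi_t|\le3\lambda+2|w_t|\big)\le\eta_kM\lambda^2, \tag{B5}
$$

where $\eta_k=K\,\mathbb E[(3+2A|g|)^21_{\{3+2A|g|>k\}}]$ tends to zero as $k\to\infty$.

**3. The upper bound.** Take $t=t_*$. By (B2) with $a=k\lambda$ and $a'=\lambda$,

$$
\mathbb P(|\pi_t|\le k\lambda)\le K_k(1+F^2)\lambda^2 ,
$$

where $K_k$ depends on $\alpha$ and $k$. If $|H_t|\le2\lambda$, then either $|y_t|>\lambda$ or $|\pi_t|\le3\lambda+|w_t|$. Therefore

$$
\mathbb P(|H_t|\le2\lambda)\le\mathbb P(|\pi_t|\le k\lambda)+\eta_kM\lambda^2+\|y_t\|^2/\lambda^2. \tag{B6}
$$

Fix $k$ with $\eta_k\le1/2$. By (10) and (B4),

$$
\mu(\lambda)/\lambda^2\le K\sqrt M+M/2 .
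$$

This holds for every $\lambda\in[\delta^{1/4},\lambda_0]$, while $\mu(x)/x^2\le\lambda_0^{-2}$ for $x\ge\lambda_0$. Hence $M\le K$, and then $F\le K$. This proves the upper bound in (a) and the bound on $f_t$ in (b).

**4. The lower bound.** Take $t$ with $t^+=t_*$. Then

$$
\lambda^2/2\le\bar e_t\le4\mathbb P(\varepsilon_t\ne\operatorname{sgn}\pi_t).
$$

On the last event, at least one of the following occurs: $|\pi_t|\le k\lambda$, or $k\lambda<|\pi_t|\le2|w_t|$, or $|y_t|\ge k\lambda/2$. Consequently

$$
\lambda^2/8\le\mathbb P(|\pi_t|\le k\lambda)+K(\eta_k+k^{-2})\lambda^2 .
$$

For a large fixed $k$ we get $\mathbb P(|\pi_t|\le k\lambda)\ge\lambda^2/16$, and then

$$
\mathbb P(|H_t|\le(2k+A)\lambda)\ge\lambda^2/32-\mathbb P(|y_t|>k\lambda)\ge\lambda^2/64 .
$$

The second condition in (10) transfers this estimate to every time in $I$. Rescaling $\lambda$ proves the lower bound in (a).

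**5. The size of the self-interaction.** Now let $\lambda\in[K_*\delta^{1/4},1/K_*]$, with $K_*$ large. Take $t=t_*$ and put $\kappa=\|y_t\|/\lambda^2$.

The left side of (B6) is at least $c\lambda^2$ by (a). If $\kappa$ is smaller than a suitable constant, (B6) therefore gives $\mathbb P(|\pi_t|\le k\lambda)\ge c\lambda^2$ for a large fixed $k$.

Since $\lambda/A\le\omega_t\le A\lambda$, the density of $w_t$ is at least $c/\lambda$ on $[-(k+1)\lambda,(k+1)\lambda]$. For $\theta\in(0,1)$ with $\theta\lambda\ge\delta^{1/4}$, it follows that

$$
c\theta\lambda^2\le\mathbb P(|\pi_t+w_t|\le\theta\lambda)\le\mu(2\theta\lambda)+\mathbb P(|y_t|>\theta\lambda)\le\Big(K\theta^2+\frac{\kappa^2}{\theta^2}\Big)\lambda^2 .
$$

Fix $\theta$ with $K\theta\le c/2$, and take $K_*\ge1/\theta$. Then $\kappa^2\ge c\theta^3/2$. In either case $\kappa$ is bounded below by a constant, which proves (b). ∎

## Appendix C: Proof of Theorem 3

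**(a)** For $l\le2$ the matrix $J$ is symmetric, so we can use the Lyapunov function of [20]. We have $\sum_i|h_i(t)|=\sigma(t+1)^{\mathsf T}J\sigma(t)$. Subtract this identity at consecutive times and apply Proposition 1:

$$
\mathbb E|h_{t+1}|-\mathbb E|h_t|=2\,\mathbb E\big[|h_{t+1}|1_{\{s_{t+2}\ne s_t\}}\big].
$$

Put $d_t=\mathbb P(s_{t+2}\ne s_t)$. Lemma 1 with $x=\sqrt\alpha d_t/2$ shows that the right side is at least $\sqrt\alpha d_t^2/2$. By (5), $\mathbb E|h_t|$ is bounded. Hence $\sum_td_t^2<\infty$.

**(b)** Put $k=\alpha^{-1/2}$ and $u=2k\varphi(k)$. For $\alpha\le1/6$ we have $u\le0.0974$ and $k^2u^2\le0.057$.

*Retrieval.* We prove by induction that

$$
1-m_t\le1.4\,\alpha u,\qquad \sum_rG_{tr}\le\chi:=1.4\,u. \tag{C1}
$$

This holds at $t=0$. Assume it up to time $t$. The entries of $G$ are nonnegative and $l\ge3$, so

$$
|Y_t|\le\frac{\alpha\chi^2}{1-\chi^3}\le2\alpha u^2,\qquad
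\frac{\alpha}{R_{tt}}\ge\frac{(1-\chi^2)(1-\chi^3)}{1+\chi^3}\ge1-2.5u^2. \tag{C2}
$$

Thus $s_{t+1}=-1$ requires $v_t\le-(1-1.6\alpha u)$. Moreover,

$$
\frac{(1-1.6\alpha u)^2}{R_{tt}}\ge k^2-3.2u-2.5k^2u^2\ge k^2-0.46 .
$$

Put $Q=\sqrt{k^2-0.46}$. Then $\mathbb P(s_{t+1}=-1)\le\Phi(-Q)$, with $Q\ge0.96k$ and $\varphi(Q)\le1.26\,\varphi(k)$. Hence

$$
1-m_{t+1}\le2\varphi(Q)/Q\le1.4\,\alpha u .
$$

Every standard normal variable $g$ satisfies $\mathbb E[s_{t+1}g]=-2\mathbb E[g1_{\{s_{t+1}=-1\}}]\le2\varphi(Q)$. By Lemma 1,

$$
2\varphi(Q)\ge\|\mathbf 1_{t+1}G\|_R\ge\sqrt\alpha\,\|(Gs)_{t+1}\|\ge\sqrt\alpha\,(1-1.4\alpha u)\sum_rG_{t+1,r}.
$$

The last sum is therefore at most $1.26u/0.977\le\chi$. This proves (C1), and in particular $m_t\ge0.97$.

*Absence of recurrence.* Put

$$
\tau_t^2=\operatorname{Var}(v_t\mid v_0,\dots,v_{t-1}),\qquad
\iota_{t+1}=\mathbb E\operatorname{Var}(s_{t+1}\mid s_0,v_0,\dots,v_{t-1}).
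$$

All earlier spins are measurable with respect to the conditioning in $\iota_{t+1}$. Also $R\succeq\alpha P_0CP_0^{\mathsf T}$, and $P_0$ is lower triangular with unit diagonal. Consequently

$$
\tau_{t+1}^2\ge\alpha\iota_{t+1},\qquad 4\,\mathbb P(s_{t+1}\ne s_r)\ge\iota_{t+1}\quad(r\le t). \tag{C3}
$$

Let $\tau=\alpha u/3$. We have $\tau_0=\sqrt\alpha\ge\tau$. Suppose that $\tau_t\ge\tau$. Write $Z_t=X+\tau g$, with $g$ standard normal and independent of $X$ and the past. Conditioning additionally on $X$ can only decrease $\iota_{t+1}$.

The function $\Psi(x)=4\Phi(x)\Phi(-x)$ is even and decreasing in $|x|$. By (C2), $|Y_t|\le0.6\tau$. Hence

$$
\iota_{t+1}\ge\mathbb E\,\Psi(|X|/\tau+0.6).
$$

The Gaussian variable $X$ has mean in $[0,1]$ and variance in $[\alpha-\tau^2,1]$. On $[-0.9\tau,0.9\tau]$, its density is at least that of $N(0,\alpha-\tau^2)$ at the point $1+0.9\tau$. This is at least $\tfrac u2e^{-0.03}\ge0.48u$. Furthermore,

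$$
\int_{0.6}^{1.5}\Psi(x)\,dx\ge0.3\,[\Psi(0.9)+\Psi(1.2)+\Psi(1.5)]\ge0.37 .
$$

It follows that

$$
\iota_{t+1}\ge2(0.48)(0.37)\,u\tau\ge u\tau/3=\tau^2/\alpha .
$$

By (C3), $\tau_{t+1}\ge\tau$, so the induction continues. For every $r\le t$ we conclude that

$$
\mathbb P(s_{t+1}\ne s_r)\ge\frac{\alpha u^2}{36}=\frac{e^{-1/\alpha}}{18\pi}.\qquad∎
$$
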